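# The Steiner multi-objective shortest path problem in bounded-degree networks with random delays

Claude

*Autonomous unpublished manuscript*

*Keywords:* Efficient paths; Smoothed analysis; Vehicle routing with road-network information

## Abstract

Vehicle routing on a road network requires the efficient paths between all pairs of terminals. We count these paths in a random model, and we compute them without listing the efficient paths to the other nodes. The network has $n$ nodes and bounded degree. Each arc has a nonnegative cost and consumes at least one unit of each of $r$ resources, with $r\ge1$ fixed. The consumptions have a density that decays at most at a fixed exponential rate.

Between two nodes, the expected number of efficient paths using at most $H$ units of each resource is then $O(H^{2r})$, whatever $n$. The exponent is exact when every arc has a short detour and all attributes are bounded values plus independent exponential delays. In that case, nodes $L$ arcs apart are joined on average by $L^{2r}$ efficient paths, up to logarithmic factors.

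We give an exact algorithm that, with probability $0.99$, spends time $\tilde O(nH^{2r-1})$ per source and $\tilde O(H^{2r})$ per pair of terminals on average. On a square grid with exponential delays, the time per source is smaller than the expected number of non-dominated labels by a factor $\sqrt n$, up to logarithms. With at least $\sqrt n$ well-spread terminals on this grid, the total time is nearly linear in the expected size of the output.

## 1. Introduction

A vehicle routing problem is posed on a set $T$ of terminals, the depot and the customers, located in a much larger road network. When road segments have several attributes, no single path between two terminals is best. Garaix et al. (2010) therefore replace the network with a multigraph on $T$ that has one arc for each efficient path.

Ben Ticha et al. (2021) named the construction of this multigraph the Steiner Multi-objective Shortest Path Problem. They treated two attributes with a goal-directed labeling algorithm, and they observed from a few to a few dozen efficient paths per pair on real networks. Their study raises two questions, which it examines by experiment. How large is the multigraph typically? How much work is needed to obtain it?

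The second question has a feature specific to the Steiner setting. Only the Pareto fronts at the terminals are wanted, yet a labeling algorithm also builds fronts at intermediate nodes, one label at a time. Goal-directed search discards labels that lead to no terminal, but its advantage shrinks as terminals become numerous.

We address both questions for networks of bounded degree with one cost and any fixed number $r$ of random resources. The hypotheses are stated in Section 3.1. Assumption A requires consumptions to be at least 1, with a density that decays at most at exponential rate $\kappa$. Assumption B is stronger: every arc has a short detour, and every attribute is a bounded value plus an independent exponential delay. The contributions are the following.

- Under Assumption A, the expected number of efficient paths between two nodes, within a resource limit $H$, is $O((\kappa H^2)^r)$. The size of the network plays no role (Theorem 1).
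- Under Assumption B, the expected number of efficient paths between nodes $L$ arcs apart is $O(L^{2r})$ and $\Omega(L^{2r}/\log^{4r}L)$ (Theorem 4). The exponent is thus the same for all such networks, including grids of every fixed dimension at least two.
- Under Assumption A, the fronts from one source to all nodes, within the limit $H$, can be computed in implicit form in time $\tilde O(n\kappa^rH^{2r-1}/\eta)$, with probability $1-\eta$. Each resource-constrained shortest path query is then answered exactly in polylogarithmic time (Theorems 2 and 3).

On grids, the last two results together show that the total number of non-dominated labels is not a lower bound on the work.

Section 2 reviews earlier work. Section 3 defines the model and proves the basic probabilistic estimate. Section 4 presents and analyzes the algorithm. Section 5 determines the size of the solution sets and compares it with the running time.

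## 2. Literature review

Our results are related to exact algorithms for multi-objective shortest paths and to the probabilistic analysis of Pareto fronts.

A front can have exponential size (Hansen, 1980). Even with two objectives, the front between two nodes cannot be computed in output-polynomial time unless P = NP (Bökler et al., 2017). The standard exact methods are labeling algorithms (Martins, 1984) and their goal-directed variants (Mandow and Pérez de la Cruz, 2010; Ben Ticha et al., 2021). Recent work exploits small treewidth (Könen et al., 2025) or accelerates the sum of two fronts (Gokaj et al., 2026). These methods store intermediate fronts explicitly, and the probabilistic analyses of labeling bound its time through the sizes of these fronts (Röglin, 2020).

Müller-Hannemann and Weihe (2006) studied features of practical data that keep fronts small. Smoothed analysis gives general bounds for problems with $m$ binary variables, one arbitrary objective and $r$ random linear objectives with coefficients in $[-1,1]$ and densities at most $\phi$.

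- For $r=1$, the expected size of the front is $O(m^2\phi)$ (Beier et al., 2007), and it can be $\Omega(m^2)$ (Beier and Vöcking, 2004).
- For general $r$, Moitra and O'Donnell (2012) obtained the exponent $2r$ in $m$. Brunsch and Röglin (2015) proved the bound $O(m^{2r}\phi^r)$ for quasiconcave densities.
- For $r\ge2$, specially built instances give $\Omega(m^{r-3/2}\phi^r)$ (see Brunsch et al., 2014; Röglin, 2020).

For paths, $m$ is the number of arcs, so on an $L\times L$ grid these upper bounds have order $L^{4r}$. Our hypothesis on the noise is different, and under it the right exponent is $2r$. Ben-Naim et al. (2007) studied a chain of parallel arcs numerically. We know of no earlier determination of the exponent for grids.

Several of our tools come from elsewhere. The notion of a winner for a given budget is that of Beier et al. (2007). Translating an exponential density to show that an optimum is stable goes back at least to Kalai and Vempala (2005). The tables of Section 4 combine skip lists (Pugh, 1990), sampled nodes on long paths (Ullman and Yannakakis, 1991) and quadtrees that store one arc of a shortest path (Samet et al., 2008). Our quadtrees subdivide budgets, where those of Samet et al. subdivide the map.

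Section 5 adapts the local modification method of first-passage percolation (van den Berg and Kesten, 1993; Andjel and Vares, 2015; Jacquet, 2023). It also combines logarithmically many near-ties, as Lueker (1982) and Dyer and Frieze (1989) did for random knapsacks.

## 3. Problem definition, notation and basic properties

### 3.1. Problem definition

Let $G=(V,A)$ be a directed graph with $n$ nodes and with in-degrees and out-degrees at most $D$. Parallel arcs are allowed. Each arc $e$ carries a vector $c_e=(d_e,t_e)$, made of a cost $d_e\ge0$ and a resource consumption $t_e\in[1,\infty)^r$. The integers $r\geq 1$ and $D$ are constants. Inequalities between vectors are componentwise, and $\mathbf 1$ is the all-ones vector.

A *walk* may repeat nodes, and a *path* may not. For a walk $W$, we write $|W|$ for its number of arcs and $c(W)=(d(W),t(W))$ for the sum of its arc vectors. The concatenation of $W$ and $S$ is $WS$. A path $P$ is *efficient* if no path $P'$ with the same ends has $c(P')\le c(P)$ and $c(P')\ne c(P)$.

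We are given a set $T$ of $n_T$ terminals and an integer *horizon* $H\ge2$. The problem is to list, for every ordered pair of distinct terminals, the efficient paths with $t(P)\le H\mathbf 1$. Section 5.3 removes the horizon under Assumption B.

**Assumption A.** Given the costs, the family $(t_e)_{e\in A}$ has a joint density $f$. For some $\kappa\ge1$, it satisfies
$$f(x+z)\ge \exp(-\kappa\|z\|_1)\,f(x)\qquad\text{for all }x\text{ and all }z\ge0 .$$

This holds when each consumption is an arbitrary value of at least 1 plus an independent delay that is exponential, lognormal, or gamma with shape at least 1. The arbitrary values may depend on the costs and on each other. Delays of bounded support are not covered. We put $\gamma=\lceil rD\kappa\rceil$.

**Assumption B.** There are constants $g$, $K$ and $\mu>0$ with the following properties.

1. Every arc $e=(u,v)$ has a *detour* $Q_e$: a path from $u$ to $v$ that avoids $e$ and has between 1 and $g$ arcs.
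2. Each of the $r+1$ components of each $c_e$ is a fixed number in $[1,K]$ plus an independent exponential variable of mean $\mu$.

Assumption B implies Assumption A with $\kappa=\max(1,1/\mu)$. A grid of two-way streets has detours with $g=3$.

Arithmetic operations and comparisons on real numbers have unit cost. A walk with several arcs is stored as its vector, its first node and pointers to two shorter walks whose concatenation it is. Concatenation then takes constant time. Output paths are returned in this form, and each can be unfolded in time proportional to its number of arcs.

### 3.2. Additional notation and basic properties

Fix a source $s$. A *walk to $v$* is a walk from $s$ to $v$. We write $W\prec W'$ if $c(W)$ is lexicographically smaller than $c(W')$. Almost surely, no path has the same vector as a different walk with the same ends, and we assume this throughout.

**Definition 1.** For a budget $b\in\mathbb R^r$, the *winner* $\operatorname{win}(v,b)$ is the $\prec$-smallest walk $W$ to $v$ with $t(W)\le b$, if there is one. A walk $P$ to $v$ is *unbeaten at $b$* if no walk $W\prec P$ to $v$ has $t(W)\le b$.

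Winners are efficient paths, and every efficient path $P$ to $v$ equals $\operatorname{win}(v,t(P))$.

**Definition 2.** A *box* is a set $B=[a,a+\lambda\mathbf 1]$ with side $0<\lambda<1$. The *winners of $(v,B)$* are the paths $\operatorname{win}(v,b)$ with $b\in B$. The *contenders of $(v,B)$* are the walks $P$ to $v$ that are unbeaten at $a$ and satisfy $t(P)\le a+\lambda\mathbf 1$.

**Property 1.** *Let $B$ be a box and $S$ a walk from $u$ to $v$.*

*(a) Winners of $(v,B)$ are contenders, and contenders are paths. A contender of $(v,B)$ is a contender of $(v,B')$ for every box $B'\supseteq B$.*

*(b) If $WS$ is a winner of $(v,B)$, then $W$ is a winner of $(u,B-t(S))$. The same holds for contenders.*

*(c) If all contenders of $(v,B)$ end with $S$, and $W$ is a contender of $(u,B-t(S))$, then $WS$ is a contender of $(v,B)$.*

**Proof.** Removing a cycle from a contender would give a $\prec$-smaller walk with consumption at most $a+\lambda\mathbf 1-\mathbf 1\le a$, which is impossible. The rest of (a) follows from the definitions. Part (b) holds because appending $S$ preserves $\prec$.

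In (c), we have $t(WS)\le a+\lambda\mathbf 1$. If $\operatorname{win}(v,a)$ exists, it is a contender, so it has the form $W'S$ with $t(W')\le a-t(S)$. Then $W\preceq W'$. Hence $WS$ is unbeaten at $a$. □

All our upper bounds rest on the next lemma.

**Lemma 1.** *Suppose that Assumption A holds. Let $P$ be a path to $v\ne s$ and $S$ a nonempty suffix of $P$. Let $a\in\mathbb R^r$, $\lambda>0$, and let $\Gamma\subseteq\mathbb R^r$ be a Borel set. Define two events:*

- *$\mathcal E$: $t(P)\in\Gamma$ and $P$ is unbeaten at $a$;*
- *$\mathcal E'$: $\mathcal E$ holds, and every walk $W\preceq P$ to $v$ with $t(W)\le a+\lambda\mathbf 1$ ends with $S$.*

*Then $\Pr(\mathcal E')\ge\exp(-\gamma\lambda|S|)\Pr(\mathcal E)$.*

**Proof.** Consider the arcs outside $S$ that have the same head as an arc of $S$. There are at most $D|S|$ of them, and none is on $P$. Let $z$ be the translation that adds $\lambda\mathbf 1$ to their consumptions. Assumption A gives $\Pr(\mathcal E+z)\ge\exp(-\gamma\lambda|S|)\Pr(\mathcal E)$. It remains to show that $\mathcal E+z\subseteq\mathcal E'$.

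The translation leaves $c(P)$ unchanged and decreases no vector, so it preserves $\mathcal E$. Let $W$ be a walk to $v$ that does not end with $S$. Following $W$ backwards from $v$, we see that it uses a modified arc. If $t(W)\le a+\lambda\mathbf 1$ after the translation, then $t(W)\le a$ before it. Hence $P\preceq W$ before, and $P\prec W$ after. □

**Property 2.** *Under Assumption A, let $v\neq s$ and let $B$ be a box of side $\lambda$ whose upper corner is below $(H+1)\mathbf 1$ in every coordinate. The expected number of contenders $P$ of $(v,B)$ with $t(P)\in\Gamma$ is at most*
$$\exp(\gamma\lambda H)\,\Pr(\text{some efficient path to }v\text{ has its consumption in }\Gamma).$$

**Proof.** Contenders have at most $H$ arcs. Apply Lemma 1 to each path $P$ to $v$ with at most $H$ arcs, with $S=P$ and the set $\Gamma\cap\{b:b\le a+\lambda\mathbf 1\}$. The event $\mathcal E'$ then implies $P=\operatorname{win}(v,a+\lambda\mathbf 1)$. These events are therefore disjoint, and summing over $P$ gives the bound. □

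**Theorem 1.** *Under Assumption A, the expected number of efficient paths $P$ between two distinct nodes with $t(P)\le H\mathbf 1$ is at most $3(\gamma H^2)^r$.*

**Proof.** Partition $(0,H]^r$ into $(\gamma H^2)^r$ cubes $\Gamma=a+(0,\lambda]^r$, with $\lambda=1/(\gamma H)$. An efficient path with consumption in $\Gamma$ is a contender of $[a,a+\lambda\mathbf 1]$. By Property 2, each cube contributes at most $\exp(1)<3$. □

## 4. Solution algorithm

The end of a winner is much more stable than the winner itself. By Lemma 1, when the budget moves within a box of side about $1/(\gamma H)$, the last $j$ arcs of the winner change with probability $O(j/H)$. We therefore store only the ends of winners, each over as large a region of budgets as possible.

Two difficulties arise. First, rebuilding a path arc by arc takes up to $H$ steps, which would cancel the gain. We overcome this by storing longer suffixes at a few random nodes. Second, for $r\ge2$, subdivision never resolves the boundary between two regions. We stop at a fixed scale and store the few paths that disagree with the recorded suffix.

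### 4.1. The suffix-table algorithm

The algorithm is run once for each source $s\in T$. Put
$$I=\lceil\log_2H\rceil,\qquad J=2I+1,\qquad\sigma=I+3 .$$
Let $\delta_0$ and $\varepsilon$ be the largest powers of two not exceeding $1/(4\sigma)$ and $1/(4\gamma\sigma H)$, respectively.

**Ranks and legs.** Each node $v\ne s$ draws an independent rank $\rho(v)\in\{0,\dots,I\}$, with $\Pr(\rho(v)\ge i)=2^{-i}$ for $i\le I$. The source has rank $I+1$.

For $0\le i\le I+1$, an *$i$-leg* is a nonempty walk whose first node has rank at least $i$ and whose interior nodes have rank less than $i$. Every nonempty walk $P$ from $s$ ends with exactly one $i$-leg, denoted $\operatorname{leg}_i(P)$. A $0$-leg is an arc. For $i\ge1$, an $i$-leg is a concatenation of $(i-1)$-legs.

**Tables.** There is a table $(v,i)$ for each $v\ne s$ and each *level* $0\le i\le\rho(v)+1$. It is a forest of *cells* $a+[0,\delta)^r$, where $a$ is the *anchor* and $\delta$ the *side*. The roots have side $\delta_0$ and anchors in $\delta_0\mathbb Z^r\cap[0,H]^r$. A cell of side $\delta>\varepsilon$ may be *split* into $2^r$ children of side $\delta/2$.

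The *box of a cell* at level $i$ is
$$B=[a,\;a+(\sigma-i)\delta\mathbf 1].$$
It is larger than the cell, since $\sigma-i\ge2$, and its side is at most $1/4$.

Each leaf $F$ of table $(v,i)$ stores a *pointer* $\operatorname{ptr}(F)$ and a set $X(F)$ of *exceptions*. With $B$ the box of $F$, they will satisfy the following conditions, in which no walk is considered to end with nil.

- **(L1)** $\operatorname{ptr}(F)$ is nil or an $i$-leg ending at $v$.
- **(L2)** Every winner of $(v,B)$ ends with $\operatorname{ptr}(F)$ or belongs to $X(F)$.
- **(L3)** The members of $X(F)$ are contenders of $(v,B)$ that do not end with $\operatorname{ptr}(F)$. The set $X(F)$ is empty unless $F$ has side $\varepsilon$.

We write $\operatorname{leaf}(v,i,y)$ for the leaf of table $(v,i)$ that contains $y$. If $y$ has a negative coordinate, this is a dummy leaf of side $\delta_0$, with a nil pointer and no exceptions. This convention is consistent, because $v$ has no winner in a box with lower corner $y$.

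**Reading the tables.** Algorithm 1 follows pointers back to the source and *offers* a collection of walks to $x$.

**Algorithm 1.** Chain$(x,y)$

```
1: S ← the empty walk at x
2: while the first node u of S is not s do
3:     F ← leaf(u, ρ(u)+1, y − t(S))
4:     offer WS for every W in X(F)
5:     if ptr(F) = nil then stop
6:     S ← ptr(F) S
7: offer S
```

The rank of $u$ increases at each round, so at most $I+1$ leaves are visited. We show below that every winner of $(x,[y,y+\varepsilon\mathbf 1])$ is offered. In particular, $\operatorname{win}(x,y)$ is the $\prec$-smallest offered walk with consumption at most $y$.

Offered walks are searched without being scanned. Each set $X(F)$ is stored in a range tree whose coordinates are the $r$ consumptions and the position in the order $\prec$. For $N$ points in fixed dimension, such a tree is built in time $N\log^{O(1)}N$. It counts the points of an orthogonal range in polylogarithmic time and reports them in constant additional time each (Bentley, 1980).

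We can therefore report the offered walks that satisfy an upper bound on $t$ and an upper bound in the order $\prec$. By binary search on the position, we can also find the smallest of them.

**Building the tables.** Algorithm 2 processes one cell, with box $B$. It either splits the cell, which ends the call, or returns a pointer and a set of exceptions.

For cells of side $\varepsilon$, it uses a subroutine Collect$(S)$, where $S$ is a nonempty walk from a node $u$ to $v$. This subroutine runs Chain$(u,y)$ for every
$$y\in a-t(S)+\varepsilon\{0,\dots,\sigma-i-1\}^r .$$
It adds to $X$ every contender of $(v,B)$ of the form $WS$ with $W$ offered. Once $\operatorname{win}(v,a)$ is known, these contenders are found by range reporting. Duplicates are removed by comparing vectors.

**Algorithm 2.** Build$(v,i,a,\delta)$

```
 1: a' ← a + (σ−i)δ·1;  B ← [a, a'];  X ← ∅
 2: compute win(u, a − t_e) and win(u, a' − t_e) for all arcs e = (u,v)
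 3: deduce win(v,a), win(v,a') and the set A' of last arcs
    of the contenders of (v,B)
 4: if win(v,a') does not exist then return (nil, ∅)
 5: if i = 0 then
 6:     S ← the last arc of win(v,a')
 7:     if |A'| > 1 and δ > ε then split
 8:     Collect(e) for every e in A' other than S;  return (S, X)
 9: S ← the empty walk at v
10: repeat J times
11:     x ← the first node of S;  F ← leaf(x, i−1, a − t(S))
12:     if the side of F is less than δ then split
13:     add to X the contenders of (v,B) of the form WS with W in X(F)
14:     if ptr(F) = nil then return (nil, X)
15:     S ← ptr(F) S
16:     if the first node of S has rank at least i then return (S, X)
17: if δ > ε then split
18: Collect(S);  return (nil, X)
```

In Line 3, $\operatorname{win}(v,b)$ is the smallest of the walks $\operatorname{win}(u,b-t_e)\,e$. An arc $e$ belongs to $A'$ exactly when $\operatorname{win}(u,a'-t_e)\,e$ exists and is unbeaten at $a$.

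Cells wait in one priority queue, which initially holds all roots and receives the children of split cells. They are processed by increasing sum of anchor coordinates, and ties go to the lower level.

**Listing a front.** For a terminal $v\ne s$ and each $y\in\varepsilon\mathbb Z^r\cap[0,H]^r$, we compute $\operatorname{win}(v,y)$. We then report the contenders of $(v,[y,y+\varepsilon\mathbf 1])$ offered by Chain$(v,y)$. A reported path $P$ is output if $t(P)\le H\mathbf 1$ and $P=\operatorname{win}(v,t(P))$. Duplicates are again removed.

### 4.2. Proof of optimality

**Theorem 2.** *For every choice of the ranks, all leaves satisfy (L1)–(L3). The algorithm computes $\operatorname{win}(v,b)$ correctly for all $v$ and all $b\le H\mathbf 1$, and it outputs exactly the efficient paths within the horizon.*

**Proof.** We first consider Chain$(x,y)$, assuming that the visited leaves satisfy (L1)–(L3). Let $P$ be a winner of $(x,[y,y+\varepsilon\mathbf 1])$, and suppose that $P=WS$ at the start of a round. The leaf $F$ contains $y-t(S)$ and has side at least $\varepsilon$, so its box contains $[y,y+\varepsilon\mathbf 1]-t(S)$. By Property 1(b) and (L2), either $W\in X(F)$ and $P$ is offered, or $P$ ends with $\operatorname{ptr}(F)S$. If $S$ reaches $s$ while still a suffix of the path $P$, then $S=P$. So $P$ is always offered.

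It follows that point queries are correct. It also follows that Collect$(S)$ finds every winner of $(v,B)$ ending with $S$, since its small boxes cover $B-t(S)$.

We now use induction on the processing order. Every arc consumes at least $\mathbf 1$, and $a'\le a+\frac14\mathbf 1$. Hence Build$(v,i,a,\delta)$ looks up only points strictly below $a$, and the point $a$ at level $i-1$. All cells on the way from a root to such a point have priority over the current cell. The leaves that are read are thus already complete.

For $i=0$, conditions (L1)–(L3) follow directly from Lines 4–8.

Let $i\ge1$. When Line 13 is reached, $F$ has side $\delta_F\ge\delta$ and contains $a-t(S)$. Its box has side $(\sigma-i+1)\delta_F$, so
$$B-t(S)\subseteq\text{the box of }F. \tag{1}$$
By Property 1(b) and (L2) for $F$, the loop maintains the following invariant: every winner of $(v,B)$ ends with $S$ or belongs to $X$. This gives (L2) at Lines 14, 16 and 18. Condition (L1) follows from the test in Line 16.

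Only contenders are added to $X$. A walk added in Line 13 does not end with $\operatorname{ptr}(F)S$, so it does not end with the returned pointer. If $\delta>\varepsilon$, every set $X(F)$ used is empty and Collect is not called. This proves (L3).

Finally, an efficient path within the horizon is a winner of one of the boxes used for listing. It is therefore reported, and the last test accepts exactly these paths. □

### 4.3. Complexity analysis

Call a path *regular* if it has no $J$ interior nodes of equal rank without a node of higher rank between the first and the last of them. Subpaths of a regular path are regular. For $i\geq1$, a regular $i$-leg consists of at most $J$ legs of level $i-1$.

**Property 3.** *Let $P$ be a fixed path to $v\ne s$ with at most $H$ arcs. Over the ranks of its interior nodes, $\mathbb E|\operatorname{leg}_i(P)|\le2^i$, and $P$ is irregular with probability at most $1/H$.*

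**Proof.** For $i\le I$, the length of the leg is dominated by a geometric variable of mean $2^i$. For $i=I+1$, it is at most $H\le2^I$.

Suppose that an interior node has rank $j<I$. The next $J-1$ interior nodes of rank at least $j$ all have rank $j$ with probability at most $2^{1-J}$. Moreover, $J$ interior nodes have rank $I$ with probability at most $\binom HJ2^{-IJ}\le1/J!\le2^{1-J}$. There are fewer than $H$ interior nodes, so the total is at most $H2^{1-J}\le1/H$. □

The next two lemmas are deterministic. They show when splits and exceptions can occur. The *wide box* of a cell at level $i$ is $\hat B=[a-i\delta\mathbf 1,\,a+\sigma\delta\mathbf 1]$. It contains the box of the cell and has side at most $2\sigma\delta\le1/2$.

**Lemma 2.** *A cell of table $(v,i)$ with side $\delta>\varepsilon$ is not split if $(v,\hat B)$ has no contender, or if all its contenders end with the same regular $i$-leg.*

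**Proof.** We use induction on $i$. For $i=0$, the hypothesis gives $|A'|\le1$.

Let $i\ge1$. By Line 4, we may assume that $P=\operatorname{win}(v,a')$ exists. The common leg is then $\operatorname{leg}_i(P)$. We show that the loop follows this leg backwards, one $(i-1)$-leg per round.

Suppose that it has done so up to the current round, and write $P=P'S$, with $P'$ ending at $x\neq s$. By Property 1(c), every contender of $(x,\hat B-t(S))$ ends with the regular leg $\operatorname{leg}_{i-1}(P')$.

Put $y=a-t(S)$. This vector is nonnegative, because $\mathbf 1\le t(P')\le y+\frac14\mathbf 1$. In table $(x,i-1)$, the cell of side $\delta$ containing $y$ has its anchor between $y-\delta\mathbf 1$ and $y$. Its wide box is thus contained in $\hat B-t(S)$. By Property 1(a) and induction, this cell is not split if it is created.

Hence $F$ has side at least $\delta$, and $X(F)$ is empty. By (1), $P'$ is a winner of the box of $F$. Conditions (L1) and (L2) give $\operatorname{ptr}(F)=\operatorname{leg}_{i-1}(P')$. By regularity, the loop returns at Line 16 within $J$ rounds. □

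Now consider a cell of table $(v,i)$ with side $\varepsilon$, anchor $a$ and box $B$. Call a contender $P$ of $(v,B)$ *safe* if it is regular and every walk $W\preceq P$ to $v$ with $t(W)\le a+\sigma\varepsilon\mathbf 1$ ends with $\operatorname{leg}_i(P)$.

**Lemma 3.** *If $P$ is safe, the pointer of the cell is $\operatorname{leg}_i(P)$. In particular, no exception is safe.*

**Proof.** We again use induction on $i$. The walk $\operatorname{win}(v,a')$ exists and satisfies $\operatorname{win}(v,a')\preceq P$, so it ends with $\operatorname{leg}_i(P)$. This settles the case $i=0$.

Let $i\ge1$. Suppose that the loop has followed $\operatorname{leg}_i(P)$ up to the current round. Write $P=P'S$ and $y=a-t(S)$, which is nonnegative as before. Since $P$ is safe,
$$\text{every walk }W\preceq P'\text{ to }x\text{ with }t(W)\le y+\sigma\varepsilon\mathbf 1\text{ ends with }\operatorname{leg}_{i-1}(P'). \tag{2}$$
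There are two cases.

- The leaf $F$ has side $\varepsilon$. By (1) and Property 1, $P'$ is a contender of the box of $F$. The anchor of $F$ is at most $y$, so (2) shows that $P'$ is safe for $F$. By induction, $\operatorname{ptr}(F)=\operatorname{leg}_{i-1}(P')$.
- The leaf $F$ is larger. Then $W=\operatorname{win}(x,a'-t(S))$ ends with $\operatorname{ptr}(F)$, by (1), (L2) and (L3). Since $W\preceq P'$, it also ends with $\operatorname{leg}_{i-1}(P')$, by (2). These two $(i-1)$-legs coincide.

By regularity, the loop returns $\operatorname{leg}_i(P)$. The last assertion follows from (L3). □

In what follows, $\tilde O$ hides a factor $\log^C(n\kappa H/\eta)$, where $C$ depends only on $r$.

**Theorem 3.** *Suppose that Assumption A holds, and let $0<\eta<1$. Each of the following statements holds with probability at least $1-\eta$ over the data and the ranks.*

*(a) For a given source, the tables are built in time $\tilde O(n\kappa^rH^{2r-1}/\eta)$. They return $\operatorname{win}(v,b)$ in time $\tilde O(1)$ for every node $v$ and every budget $b\le H\mathbf 1$.*

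*(b) The Steiner problem with horizon $H$ is solved in time*
$$\tilde O\Big(\eta^{-1}\kappa^r\big(n_T\,n\,H^{2r-1}+n_T^2H^{2r}\big)\Big).$$

**Proof.** Put $M=(H/\varepsilon)^r=O((\kappa H^2\log H)^r)$. Fix a source, a node $v$ and a level $i$. Table $(v,i)$ exists with probability at most $2^{1-i}$, independently of the data and of the other ranks. It has at most $(2H/\delta)^r$ potential cells of side $\delta$. All boxes and wide boxes lie strictly below $(H+1)\mathbf 1$, so their contenders have at most $H$ arcs.

*Number of cells.* Consider a potential cell of side $\delta>\varepsilon$. Write its wide box as $[\hat a,\hat a+\lambda\mathbf 1]$, and fix the ranks.

Apply Lemma 1 at $\hat a$, with $\Gamma=\{b:b\le\hat a\}$ and $S=\operatorname{leg}_i(P)$. Given that $\operatorname{win}(v,\hat a)=P$, all contenders end with $S$, except with probability at most $\gamma\lambda|S|$. Given that $\operatorname{win}(v,\hat a)$ does not exist, there is no contender, except with probability at most $\gamma\lambda$. This second fact follows from the same translation argument, applied to all arcs entering $v$.

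Now average over the ranks. By Property 3, the contenders have several $i$-legs with probability at most $\gamma\lambda2^i$. The contender $\operatorname{win}(v,\hat a+\lambda\mathbf 1)$ does not depend on the ranks, so it is irregular with probability at most $1/H$. By Lemma 2, the cell is created and split with probability at most
$$2^{1-i}\big(2\gamma\sigma\delta\,2^i+1/H\big)=O(\gamma\sigma\delta),$$
where we used $1/H<8\gamma\sigma\varepsilon$.

The expected number of split cells of side $\delta$ is thus $O(\gamma\sigma H^r\delta^{1-r})=O(M/H)$. The number of roots is also $O(M/H)$, and there are $O(\log(\kappa H))$ possible sides.

*Number of exceptions.* Consider a potential cell of side $\varepsilon$. By Property 2, its box has at most $\exp(1/4)<2$ contenders on average.

Apply Lemma 1 with $\lambda=\sigma\varepsilon$, $\Gamma=\{b:b\le a'\}$ and $S=\operatorname{leg}_i(P)$, and then apply Property 3. Given that a fixed path $P$ is a contender, it is unsafe with probability at most $\gamma\sigma\varepsilon2^i+1/H$. By Lemma 3, the expected number of exceptions of the cell is at most
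$$2^{1-i}\cdot2\,\big(\gamma\sigma\varepsilon2^i+1/H\big)\le5/H .$$
The table therefore has $O(M/H)$ exceptions on average.

*Running time.* Let $Z$ be the total number of cells and exceptions for the source. Summing over nodes and levels gives
$$\mathbb E Z=O\big(n(M/H)\log^2(\kappa H)\big).$$

A call to Build makes $O(\sigma^{r+1})$ leaf lookups and range searches. Every walk that it reports becomes an exception of the cell, and is reported at most once per search. The total time, including the range trees and the queue, is thus $Z\log^{O(1)}(Z+\kappa H)$. A point query takes time $\log^{O(1)}(Z+\kappa H)$. Markov's inequality for $Z$ proves (a).

Listing one front examines $O(M)$ boxes. By Property 2, each has $O(1)$ contenders on average, and each box or contender costs polylogarithmic time. Add up the cells, exceptions, listing boxes and their contenders over all sources and terminals. The sum has expectation $\tilde O(n_TnM/H+n_T^2M)$, and Markov's inequality proves (b). □

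## 5. Size of the solution sets in networks with short detours

Assumption B holds throughout this section. The *distance* from $s$ to $v$ is the least number of arcs of a path from $s$ to $v$. Constants may depend on $r$, $D$, $g$, $K$ and $\mu$, but not otherwise on the network.

**Theorem 4.** *Let $N$ be the number of efficient paths from $s$ to a node $v$ at distance $L\geq1$, with no horizon. Under Assumption B, $\mathbb EN=O(L^{2r})$. Moreover, for every $0<\eta<1$ there are constants $c_\eta>0$ and $L_\eta$ such that*
$$\Pr\left(N\ge c_\eta\,\frac{L^{2r}}{\log^{4r}L}\right)\ge1-\eta\qquad\text{whenever }L\ge L_\eta .$$

### 5.1. Upper bound

**Lemma 4.** *There is an integer $C_0\geq2$ with the following property. For every integer $j\ge1$, with probability at least $1-2\exp(-j)$, every efficient path from $s$ to a node at distance at most $j$ has consumption at most $C_0j\mathbf 1$.*

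**Proof.** At most $(D+1)^j$ paths from $s$ have at most $j$ arcs. By Chernoff's bound, there is an integer $C\geq2$ such that all their attributes are at most $Cj$, except with probability $\exp(-j)$. Apply this to both $j$ and $Cj$.

An efficient path is at least as good, in some attribute, as a path with the fewest arcs. That attribute is at most $Cj$, so the path has at most $Cj$ arcs. We can take $C_0=C^2$. □

Put $H_j=2^jC_0L$. Theorem 1 bounds the number of efficient paths within the horizon $H_0$. For $j\ge1$, repeat its proof with horizon $H_j$, keeping only the cubes outside $(0,H_{j-1}]^r$. By Lemma 4, the probability in Property 2 is at most $2\exp(-2^{j-1}L)$ for each of them. Hence
$$\mathbb EN\le3(\gamma H_0^2)^r+\sum_{j\ge1}6(\gamma H_j^2)^r\exp(-2^{j-1}L)=O(L^{2r}).$$

### 5.2. Lower bound

We first show that a shortest path for a weighted sum of the attributes has many local alternatives of nearly the same weight. We then combine these alternatives, and finally let the weights vary.

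Fix $\theta\in[1,2]^r$ and give arc $e$ the weight $w_e=d_e+\theta\cdot t_e$. This weight is a fixed number in $[1,K']$, where $K'=(2r+1)K$, plus a random part $\xi_e$. The variables $\xi_e$ are independent. Each is the sum of an exponential variable of mean $\mu$ and $r$ exponential variables with means in $[\mu,2\mu]$. Their density $p$ therefore satisfies
$$p\le1/\mu,\qquad p(x+h)\ge\exp(-h/\mu)\,p(x)\ \ (h\ge0),\qquad\mathbb E\exp(\xi_e/(4\mu))\le2^{r+1}.$$
It is also bounded away from zero on each compact subset of $(0,\infty)$, uniformly in $\theta$.

Let $P^*$ be the path of minimum weight from $s$ to $v$, which is almost surely unique. A *bridge* is a path $R$ of at most $g$ arcs from a node of $P^*$ to a later one, with no arc and no interior node on $P^*$. Its *span* $\bar R$ is the subpath of $P^*$ with the same ends.

For every arc $e$ of $P^*$, the detour $Q_e$ contains a bridge whose span contains $e$. To find it, follow $Q_e$ until it first meets the part of $P^*$ after $e$, and keep the portion since its last visit to the part before $e$.

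Given constants $\ell$ and $b_0$, call a bridge *$\tau$-tight* if
$$|\bar R|\le\ell,\qquad w(R)\le b_0,\qquad w(R)-w(\bar R)\le\tau,$$
and its first arc $e$ has $\xi_e\ge1$. Let $Y$ be the number of $\tau$-tight bridges.

**Lemma 5.** *There are constants $\ell$, $b_0$ and $C$ such that, for all $\theta$, $L\ge2\ell$, $k\ge1$ and $0<\tau\le1$,*
$$\Pr(Y\le k)\le\frac{Ck}{L\tau}+4\exp(-L).$$

**Proof.** *Step 1: there are many places where a tight bridge can be created.* We claim that there are constants $C_1\ge1$ and $\alpha>0$ such that, with probability at least $1-4\exp(-L)$, every path $P$ from $s$ with at least $L$ arcs satisfies
$$\sum_{e\in P}w(Q_e)\le C_1|P|,\qquad|\{e\in P:\xi_e<\alpha\}|\le|P|/16. \tag{3}$$

Fix a path with $j$ arcs. Each arc of $G$ lies in a bounded number of detours. So the first sum is at most $gK'j$ plus a constant times a sum of at most $gj$ independent variables $\xi_e$, and Chernoff's bound applies. The second condition fails with probability at most $2^j(\alpha/\mu)^{j/16}$. For $C_1$ large and $\alpha$ small, each condition thus fails with probability at most $D^{-j}\exp(-j)$. Summing over the at most $D^j$ paths and over $j\ge L$ proves the claim.

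Put $\xi_0=gK'+4$. Choose a multiple $\ell$ of 3 with $\ell\ge72C_1$ and $\alpha\ell/2\ge\xi_0$. Put $h=9C_1\ell$ and $b_0=\ell K'+\xi_0+1$. A *site* is a pair $(S,R)$, where $S$ is a subpath of $P^*$ with $\ell$ arcs and $R$ is a bridge with span in $S$, such that
$$\xi(S)\ge\xi_0\quad\text{and}\quad w(S)+w(R)\le h .$$

Suppose that $P^*$ satisfies (3). It contains at least $|P^*|/(2\ell)$ arc-disjoint blocks of $\ell$ consecutive arcs. Discard the blocks with $\sum_e w(Q_e)>8C_1\ell$, and those in which more than $\ell/2$ arcs have $\xi_e<\alpha$. Each rule discards at most $|P^*|/(8\ell)$ blocks.

A remaining block $S$ has $\xi(S)\ge\xi_0$. It also has $w(S)\le8C_1\ell$, because $w_e\le w(Q_e)$ on $P^*$. Some arc $e$ in its middle third has $w(Q_e)\le24C_1\le\ell/3$. The corresponding bridge satisfies $|\bar R|\le w(\bar R)\le w(R)\le\ell/3$, so its span lies in $S$. Hence there are at least $L/(4\ell)$ sites.

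*Step 2: the modification.* Fix a pair $(S,R)$. Let $\mathcal E$ be the event that it is a site and $Y\le k$. Let $A_0$ be the set of arcs outside $S\cup R$ that are incident to an interior node of $S$ or of $R$. Its size is bounded.

Add $h$ to $\xi_e$ for every $e\in A_0$, and draw new independent values on $S\cup R$. Let $\mathcal G$ be the event that the new values satisfy three conditions:

- the first arc of $\bar R$ has $\xi_e\in[\xi_0-2,\xi_0-1]$;
- the arcs of $S\cup R$ other than the first arcs of $R$ and $\bar R$ have total $\xi$ at most 1;
- $0<w(R)-w(\bar R)<\tau$.

Given the other new values, the last condition confines $\xi_e$ on the first arc of $R$ to an interval of length $\tau$. Under the first two conditions, this interval lies in $[1,b_0]$. Hence $\Pr(\mathcal G)=\Omega(\tau)$.

We show that on $\mathcal E\cap\mathcal G$ the path $P^*$ still has minimum weight. It uses no arc of $A_0$, and its weight decreases by some $\Delta\ge0$, since the new $\xi(S)$ is at most $\xi_0$. Consider any other path from $s$ to $v$.

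- If it uses an arc of $A_0$, it gains at least $h$ and loses at most $h$. Its weight does not decrease.
- If it avoids $A_0\cup S\cup R$, its weight is unchanged.
- Otherwise, it can enter and leave the interior nodes of $S$ and $R$ only by arcs of $S\cup R$. It therefore runs through $S\cup R$ exactly once, from the first node of $S$ to the last. Replacing $R$ by $\bar R$, if $R$ is used, lowers its new weight. The resulting walk had old weight at least that of $P^*$, and it loses exactly $\Delta$.

After the modification, $R$ is $\tau$-tight. Moreover, $Y$ has increased by at most a constant $C_2$, because a new tight bridge or its span must contain a modified arc.

Let $\mathcal F$ be the event that $S$ is a subpath of $P^*$, that $R$ is a $\tau$-tight bridge with span in $S$, and that $Y\le k+C_2$. We have shown that the modified weights almost surely satisfy $\mathcal F$ on $\mathcal E\cap\mathcal G$. Their law has density at most $\exp(h|A_0|/\mu)$ with respect to the original law. Thus
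$$\Pr(\mathcal E)\Pr(\mathcal G)\le\exp(h|A_0|/\mu)\Pr(\mathcal F).$$

*Step 3: summation.* Sum this inequality over all pairs $(S,R)$ with $|S|=\ell$. At most $\ell(k+C_2)$ of the events $\mathcal F$ occur together. By Step 1, the probabilities of the events $\mathcal E$ add up to at least
$$\frac L{4\ell}\big(\Pr(Y\le k)-4\exp(-L)\big).$$
The lemma follows. □

**Proof of the lower bound in Theorem 4.** Constants may now depend on $\eta$, and $L$ is large. Put
$$k=\lceil r\log_2L\rceil+r+1,\qquad\tau=C_3k/L,\qquad\omega=k\tau,$$
where $C_3\ge1$ is chosen below. Call a walk to $v$ *near-optimal at $\theta$* if its weight exceeds the minimum by at most $\omega$.

*Step 1: many near-optimal walks.* Fix $\theta$. Say that two tight bridges conflict if they share an arc or their spans share an arc. Each conflicts with a bounded number of others. By Lemma 5, for $C_3$ large, there are $k$ tight bridges $R_1,\dots,R_k$ without conflicts, except with probability $\eta/6$. Select them by a rule that depends only on the weights $w_e$, and condition on all these weights.

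For $U\subseteq\{1,\dots,k\}$, let $P_U$ be the walk obtained from $P^*$ by replacing $\bar R_j$ with $R_j$ for each $j\in U$. It is near-optimal at $\theta$, and
$$t(P_U)=t(P^*)+\sum_{j\in U}z_j,\qquad z_j=t(R_j)-t(\bar R_j).$$

The vectors $z_j$ depend on disjoint sets of arcs, so they are conditionally independent. They lie in $[-b_0,b_0]^r$, and their conditional densities are bounded by a constant $C_4$. Indeed, the first arc $e$ of $R_j$ has $\xi_e\in[1,b_0]$. Given this value, its $r$ resource delays $u$ have a density proportional to $\exp((\theta-\mathbf 1)\cdot u/\mu)$ on the simplex $\{u\ge0:\theta\cdot u\le\xi_e\}$, and this density is uniformly bounded.

*Step 2: a choice of signs.* For Lebesgue-almost all $(z_1,\dots,z_{r+1})$, every $r$ of these vectors are linearly independent. They then satisfy a linear relation with no zero coefficient. So there are signs $\chi_j\in\{-1,1\}$ for which the origin is interior to the convex hull of the vectors $\chi_jz_j$.

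The joint density is uniformly bounded and has bounded support. Hence there is a constant $\zeta>0$ such that this hull contains $[-\zeta,\zeta]^r$, except with probability $\eta/6$.

From now on, we consider only sets $U$ with $U\cap\{1,\dots,r+1\}=\{j:\chi_j=-1\}$. Switching the membership of $j\le r+1$ then adds $\chi_jz_j$ to $t(P_U)$.

*Step 3: many efficient paths.* Let $m_0=\lfloor c_1\omega^{-r}\rfloor$, with $c_1\le1$ a small constant. Then $m_0\le L^r\le2^{k-r-1}$, so we can fix $m_0$ distinct choices of $U\setminus\{1,\dots,r+1\}$.

For two different choices, the consumptions are within $\omega$ in maximum norm with probability at most $C_4(2\omega)^r$. Take $c_1$ small enough. By Markov's inequality, except with probability $\eta/6$, at least $m_0/2$ of the walks have consumptions pairwise more than $\omega$ apart.

For each of these walks $P_U$, take an efficient path $P$ with $c(P)\le c(P_U)$. It is near-optimal at $\theta$. Since $\theta\ge\mathbf 1$ and $w(P_U)-w(P)\le\omega$, we have
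$$t(P_U)-\omega\mathbf 1\le t(P)\le t(P_U).$$
These efficient paths are therefore distinct.

*Step 4: each path serves few values of $\theta$.* Suppose that one of these paths $P$ is also near-optimal at $\theta'\in[1,2]^r$. Let $Q$ be one of the $r+1$ walks obtained from $P_U$ by switching some $j\le r+1$. It is near-optimal at $\theta$. Adding the two near-optimality inequalities gives
$$(\theta'-\theta)\cdot(t(P)-t(Q))\le2\omega .$$

For $L$ large we have $\omega\le\zeta/2$. By Step 2, the convex hull of the vectors $t(Q)$ then contains $t(P)+[-\zeta/2,\zeta/2]^r$. It follows that $\|\theta'-\theta\|_1\le4\omega/\zeta$.

*Step 5: counting.* Say that an efficient path is *attached to $\theta$* if it is near-optimal at $\theta$, and at no $\theta'\in[1,2]^r$ with $\|\theta'-\theta\|_1>4\omega/\zeta$. By Steps 1–4, each $\theta$ has at least $m_0/2$ attached paths with probability at least $1-\eta/2$.

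By Fubini's theorem and Markov's inequality, with probability at least $1-\eta$ this holds on a subset of $[1,2]^r$ of measure at least $1/2$. Each path is attached to a set of measure at most $(8\omega/\zeta)^r$. Therefore
$$N\ge\frac{m_0}4\Big(\frac\zeta{8\omega}\Big)^r=\Omega(\omega^{-2r})=\Omega\big(L^{2r}/\log^{4r}L\big).\qquad\square$$

### 5.3. Consequences for the multigraph

**Corollary 1.** *Suppose that Assumption B holds and that $G$ is strongly connected with diameter $L$. For fixed $0<\eta<1$, with probability at least $1-\eta$, the algorithm run with a suitable $H=O(L)$ returns all efficient paths between terminals in time*
$$\tilde O\big(n_T\,n\,L^{2r-1}+n_T^2L^{2r}\big).$$
*If $n_T\ge n/L$ and a constant fraction of the terminal pairs are at distance $\Omega(L)$, this time is within a factor $\log^{O(1)}n$ of the expected number of arcs of the multigraph.*

**Proof.** Take $H=C_0j$ with $j=L+\lceil\ln(4n/\eta)\rceil$. This is $O(L)$, because $n\le(D+1)^L$. By Lemma 4 and a union bound over the sources, the horizon excludes no efficient path, except with probability $\eta/2$. Apply Theorem 3(b) with $\eta/2$.

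Under the additional hypotheses, the time is $\tilde O(n_T^2L^{2r})$. By Theorem 4, the expected number of arcs is $\Omega(n_T^2L^{2r}/\log^{4r}(2L))$. □

On a $\sqrt n\times\sqrt n$ grid satisfying Assumption B, a constant fraction of the nodes are at distance $\Omega(\sqrt n)$ from any source. Up to logarithmic factors, our results read as follows.

| Quantity | Two objectives | $r+1$ objectives |
|---|---|---|
| Expected number of efficient paths between distant nodes | $n$ | $n^r$ |
| Expected number of non-dominated labels from one source | $n^2$ | $n^{r+1}$ |
| Bound on the time to build the tables of one source | $n^{3/2}$ | $n^{r+1/2}$ |

The second row is a lower bound for every algorithm that lists the fronts at all nodes. With $\sqrt n$ or more terminals, spread as in Corollary 1, the bound for building the tables is absorbed by the expected size of the output.

## 6. Conclusion

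We studied the Steiner shortest path problem with $r+1$ objectives in networks of bounded degree. With short detours and exponential delays, the number of efficient paths grows as the distance to the power $2r$, up to logarithms, whatever the size and geometry of the network. Under the weaker Assumption A, the fronts at intermediate nodes can be replaced by tables of suffixes. Up to logarithms, this saves a factor $H$ relative to the bound on the number of labels, with no loss of exactness.

The results have limits. The time bounds hold with probability $1-\eta$, and we do not bound the expected time. The horizon is measured in units of the smallest possible arc consumption, so the bounds are most useful when road segments have comparable lengths. The logarithmic factors are large, and the algorithm has not been implemented.

Three questions remain open: the exact logarithmic factor in Theorem 4, the extension to delays of bounded support, and whether nearly linear time in the output is possible on grids with fewer than $\sqrt n$ terminals.
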